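# A converse edge-energy theorem for graph-independent synchronization of single-input nonlinear agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the diffusive state feedbacks that synchronize identical single-input, input-affine agents with constants independent of the network. The standing hypotheses are smoothness, global Lipschitz-type bounds and a non-degeneracy condition. The edge energy decays exponentially, with the same constants on all undirected weighted graphs whose algebraic connectivity exceeds a fixed threshold, if and only if the Riccati, Killing and integrability conditions of contraction-based design hold for a lower semicontinuous Finsler metric, after a state-dependent rescaling of the input. The rescaling can be omitted exactly when, in addition, the sensitivity to initial conditions is bounded uniformly in the graph. Riemannian metrics do not suffice in dimension three. The proof shows that autonomous networks of identical agents, with constant weights, can approximate any continuous signal. As a consequence, every such feedback also synchronizes, at high gain, every directed network with a spanning tree.

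## 1. Introduction

Synchronization of identical linear agents by state feedback has a complete theory. Stabilizability is necessary, and one Riccati inequality yields a feedback for all sufficiently connected graphs [2,3]. For input-affine agents, the corresponding design uses a control contraction metric [4] with two extra properties: the input field is a Killing field of the metric, and the differential feedback is integrable [5,6]. Under these conditions, Cellier-Devaux, Astolfi and Andrieu [1] proved global exponential synchronization on connected undirected weighted graphs. Their Lyapunov function is the Riemannian energy of the edges, and its overshoot and rate do not depend on the graph. They conjectured that the feedback also works on directed graphs.

The two extra properties are restrictive and hard to check, so one would like to know whether the problem requires them or only the method does. Earlier results fall into two groups.

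On the side of sufficiency, high-gain coupling is known to synchronize agents in normal form with convergent internal dynamics [7]. See [8] for high-gain designs on directed graphs.

On the side of necessity, the closest result is due to Andrieu, Jayawardhana and Tarbouriech [9]. They show that local exponential synchronization implies a Riccati-type inequality. Integrability and the Killing property, both up to a scaling factor, enter their work only as sufficient conditions. Related converse results concern passivation [10] and observers with infinite gain margin [11].

Our first aim is a global converse. For single-input agents satisfying Assumption 1 below, Theorem 1 shows that graph-independent decay of the edge energy is *equivalent* to the conditions of [1], with two modifications: the metric is Finsler, and the input is rescaled. Our second aim is to decide whether these modifications can be avoided. Theorem 2 shows that the rescaling can be dropped exactly when large networks do not amplify perturbations without bound. Section 5 shows that Finsler metrics are needed.

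The obstacle is that the Killing property concerns arbitrary inputs, while a diffusive network is autonomous. We remove it by showing that long chains of agents can generate, approximately, every input signal. Two agents driven in this way are then tied together by a very heavy edge, whose energy dominates that of the rest of the network.

The new ingredients are this approximation result and the two necessity proofs built on it. The remaining implications use familiar tools: normal forms and high gain [7,10], differential storage functions [12], and the worst-case norm of a switched system [13].

## 2. Preliminaries and Problem Statement

Unless stated otherwise, a graph has $N\ge2$ nodes and constant weights $a_{ij}=a_{ji}\ge0$. Its Laplacian is $L$, and $\lambda_2$ is the second smallest eigenvalue of $L$. The network is

$$\dot x_i=f(x_i)+g(x_i)u_i,\qquad y_i=\alpha(x_i),\qquad u_i=\sum_j a_{ij}(y_j-y_i),\tag{1}$$

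with $x_i\in\mathbb R^n$ and $u_i,y_i\in\mathbb R$. The coupling gain is absorbed in the weights. We put $F=D\alpha\,f$ and $b=D\alpha\,g$, so that $\dot y=F+bu$.

**Assumption 1.** The maps $f,g,\alpha$ are $C^\infty$. The maps $f,\alpha,F$ are globally Lipschitz, the fields $g$ and $[f,g]$ are bounded, and $\inf_x|g(x)|\,|D\alpha(x)|>0$.

The bounds on $f,\alpha,g$ are those of [1]. Those on $F$ and $[f,g]$ are additional. They are automatic if $g$ and $D\alpha$ are constant, or if $f,g,D\alpha$ are bounded with bounded derivatives. The last condition excludes feedbacks that switch off somewhere.

We write $\ell$ for a common bound on these Lipschitz constants and norms, and $b_1=\sup b$. The right-hand side of (1) has linear growth, so solutions exist for all positive and negative times. The letter $C$ denotes constants that may change from line to line.

The edge energy is $\mathcal E=\sum_{i<j}a_{ij}|x_i-x_j|^2$. We study two properties of $(f,g,\alpha)$.

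**Property E.** There are $\lambda^\star,k,\mu>0$ such that, on every graph with $\lambda_2\ge\lambda^\star$, every solution of (1) satisfies
$$\mathcal E(t)\le k^2e^{-2\mu t}\mathcal E(0),\qquad t\ge0.$$

**Property S.** There are $\lambda^\star,k>0$ such that, on every graph with $\lambda_2\ge\lambda^\star$, any two solutions of (1) satisfy
$$\sum_i|x_i(t)-x_i'(t)|^2\le k^2\sum_i|x_i(0)-x_i'(0)|^2,\qquad 0\le t\le1.$$

Property E implies global exponential synchronization on each of these graphs. The sufficient conditions of [1] ask for a $C^1$ symmetric matrix function with $\underline pI\preceq P\preceq\overline pI$ and

$$\mathcal L_fP-\rho Pgg^\top P\preceq-2\mu P,\qquad \mathcal L_gP=0,\qquad g^\top P=D\alpha.\tag{2}$$

We use the following Finsler version.

**Definition.** A *certificate* for $(f,g,\alpha)$ is a lower semicontinuous function $V(x,v)$ such that each $\sqrt{V(x,\cdot)}$ is a norm and, for some $\underline p,\overline p,\mu,\rho>0$, we have $\underline p|v|^2\le V\le\overline p|v|^2$ and:

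- **(R)** along $\dot x=f(x)$, $\dot v=Df(x)v$, for all $t\ge0$,
$$e^{2\mu t}V(x(t),v(t))\le V(x(0),v(0))+\rho\int_0^te^{2\mu\tau}(D\alpha\,v)^2\,d\tau;$$
- **(K)** $V$ is constant along $\dot x=g(x)$, $\dot v=Dg(x)v$;
- **(I)** $V(x,v+sg)=V(x,v)+2s\,D\alpha\,v+s^2D\alpha\,g$ for all $s\in\mathbb R$.

For $V=v^\top P(x)v$ with $P$ of class $C^1$, these three conditions together are equivalent to (2).

Suppose now that $b_0:=\inf b>0$. The field $\hat g=g/b$ is bounded by $\ell/b_0$, and its flow $\phi_s$ satisfies $\alpha\circ\phi_s=\alpha+s$. Let $Z=\alpha^{-1}(0)$, with the distance inherited from $\mathbb R^n$. Then
$$\Phi:Z\times\mathbb R\to\mathbb R^n,\qquad \Phi(z,y)=\phi_y(z),$$
is a diffeomorphism. Write its inverse as $(\pi,\alpha)$. In these coordinates an agent reads

$$\dot z=q(z,y),\qquad \dot y=F+bu,\qquad\text{where } q=D\pi\,f.\tag{3}$$

Since $\hat g=\partial_y$ and $D\pi\,g=0$, we have $\partial_yq=D\pi\,[g,f]/b$. Hence, if $\Phi$ is bi-Lipschitz, then $q$ has linear growth and $\partial_yq$ is bounded.

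## 3. Properties of chains of identical agents

A *chain* with gain $\lambda$ is a solution, for some $K\ge1$, of
$$\dot\xi_0=f(\xi_0),\qquad \dot\xi_j=f(\xi_j)+\lambda g(\xi_j)\big(\alpha(\xi_{j-1})-\alpha(\xi_j)\big),\quad 1\le j\le K.$$
Its *root* is $\xi_0$ and its *output* is $\alpha(\xi_K)$.

**Lemma 1.** *Let Assumption 1 hold and let $b_0>0$. There is $\lambda_0$ such that, for all $\lambda\ge\lambda_0$, $T>0$ and $\bar x\in\mathbb R^n$, the convex combinations of outputs of chains with gain $\lambda$ and $\xi_0(0)=\bar x$ are dense in $C[0,T]$.*

**Proof.** *Step 1: the root is irrelevant.* Take a chain with an arbitrary root $\xi_0$. Replace this root by a chain $\xi'_0,\dots,\xi'_m$ with $\xi_0'(0)=\bar x$ and $\xi_j'(0)=\xi_0(0)$ for $j\ge1$. For $j\ge1$, the errors $e_j=\xi_j'-\xi_0$ satisfy $e_j(0)=0$ and $|\dot e_j|\le C(|e_j|+|e_{j-1}|)$. Therefore
$$\sup_{[0,T]}|e_m|\le e^{CT}\frac{(CT)^m}{m!}\sup_{[0,T]}|e_0|\longrightarrow0 .$$
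By continuous dependence, the output of the lengthened chain converges to the original output. It thus suffices to prove density when all roots are allowed. That family of outputs is invariant under time shifts.

*Step 2: alternating solutions in backward time.* Fix a solution $\xi_0$ of $\dot\xi_0=f(\xi_0)$, a sign $\epsilon=\pm1$ and $A>0$. Consider a chain with nodes $0,\dots,K+1$. As functions of $\tau=-t\ge0$, put
$$e_j=\xi_j-\xi_0,\qquad \sigma_j=\epsilon(-1)^j\big(\alpha(\xi_j)-\alpha(\xi_0)\big).$$
Choose the $\xi_j(0)$ on the $\hat g$-orbit of $\xi_0(0)$ so that $\sigma_1(0)=A$ and $\sigma_j(0)=1$ for $j\ge2$. With $\kappa=2\ell/b_0$, we then have $|e_j(0)|<\kappa\sigma_j(0)$ for $j\ge1$. Moreover $\sigma_0=0$ and
$$\Big|\frac{d\sigma_j}{d\tau}-\lambda b(\xi_j)(\sigma_j+\sigma_{j-1})\Big|\le\ell|e_j|,\qquad \Big|\frac{de_j}{d\tau}\Big|\le\ell|e_j|+\lambda\ell|\sigma_j+\sigma_{j-1}|.$$

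Set $\lambda_0=\max\{2\kappa,4\ell\kappa/b_0\}$, $c_0=3\lambda b_0/4$ and $c_1=2\lambda b_1$. As long as $|e_j|\le\kappa\sigma_j$ for all $j$, these inequalities give
$$c_0(\sigma_j+\sigma_{j-1})\le\frac{d\sigma_j}{d\tau}\le c_1(\sigma_j+\sigma_{j-1}),\qquad \Big|\frac{de_j}{d\tau}\Big|\le\kappa c_0(\sigma_j+\sigma_{j-1}).$$
Hence $\kappa\sigma_j-|e_j|$ is nondecreasing, and the bounds hold for all $\tau\ge0$. By induction on $j$, the function $\sigma=\sigma_{K+1}$ satisfies

$$A\frac{(c_0\tau)^K}{K!}\le\sigma(\tau)\le e^{c_1\tau}\Big(A\frac{(c_1\tau)^K}{K!}+e^{c_1\tau}\Big).\tag{4}$$

*Step 3: duality.* Suppose density fails. By the Hahn–Banach theorem, there are a nonzero finite signed measure $\nu$ on $[0,T]$ and a constant $c$ such that $\int r\,d\nu\le c$ for every output $r$. For $s\ge T$, apply this to the shifted output
$$r(t)=\alpha(\xi_0(t-s))\pm\sigma(s-t),$$
whose sign is selected through $\epsilon$.

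Fix $\gamma>\max\{2c_1,\ell\}$, multiply by $e^{-\gamma s}$ and integrate over $s\ge T$. Since $\alpha(\xi_0(-\tau))=O(e^{\ell\tau})$, we obtain
$$\pm J\int_0^Te^{-\gamma t}d\nu(t)\le C\Big(1+\sup_{[0,T]}\sigma\Big),\qquad J=\int_0^\infty e^{-\gamma\tau}\sigma(\tau)\,d\tau,$$
with $C$ independent of $A$ and $K$.

Take $A=(2\gamma/c_0)^K$ and let $K\to\infty$. By (4), $J\ge2^K/\gamma$, while $\sup_{[0,T]}\sigma$ stays bounded. As both signs are available, $\int e^{-\gamma t}d\nu=0$. This holds for all large $\gamma$, so $\nu=0$, a contradiction. $\square$

Chains are directed, but they are limits of undirected networks. A *cascade* consists of finitely many chains with gain $\lambda$ and a common root, together with further agents called *probes*. Probe $i$ receives the input $\lambda(r_i-y_i)$, where $r_i$ is a convex combination of the chain outputs. The probes may also be joined to one another by undirected edges.

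**Lemma 2.** *Fix a cascade with $\lambda>\lambda^\star>0$. For every integer $M\ge2$ there is an undirected network, made of one copy of each probe and several copies of each chain node, with the following properties.*

1. *Copies with equal initial states remain equal. They obey the cascade equations, except that each chain node $j$ receives extra inputs $\varepsilon_{ji}(y_i-y_j)$ with $0\le\varepsilon_{ji}\le\lambda/M$.*
2. *For all large $M$ we have $\lambda_2\ge\lambda^\star$, whatever the edges between the probes.*

**Proof.** Number the chain nodes $0,\dots,p-1$ so that influence goes from lower to higher indices. Take $m_j=M^{p-j}$ copies of node $j$, and $m_i=1$ for a probe. Whenever the input of $i$ contains a term $c_{ij}(y_j-y_i)$ coming from a chain node $j$, join every copy of $i$ to every copy of $j$ with weight $c_{ij}/m_j$. Join any two copies of the same node with weight $\lambda^\star$, and keep the edges between probes. Item 1 holds with $\varepsilon_{ji}=c_{ij}m_i/m_j$.

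Adding edges cannot decrease $\lambda_2$, so for item 2 we may delete those between probes. The Laplacian preserves the space of vectors that are constant on each class of copies. On its orthogonal complement, the edges within classes give the lower bound $\lambda^\star$. On the space itself, the Laplacian converges as $M\to\infty$ to a triangular matrix with diagonal $(0,\lambda,\dots,\lambda)$. Continuity of eigenvalues concludes the proof. $\square$

## 4. Main Results

**Theorem 1.** *Under Assumption 1, the following statements are equivalent.*

- *(a) Property E holds.*
- *(b) $\inf b>0$, and $(f,g/b,\alpha)$ admits a certificate.*
- *(c) $\inf b>0$, the map $\Phi$ is bi-Lipschitz, and there are $C,\mu>0$ such that, for every piecewise continuous $y(\cdot)$, any two solutions of $\dot z=q(z,y(t))$ satisfy*

$$|z(t)-z'(t)|\le Ce^{-\mu t}|z(0)-z'(0)|,\qquad t\ge0.\tag{5}$$

*The rates $\mu$ in the three statements need not coincide.*

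**Proof that (a) implies (c).**

*Step 1: relative degree one.* Take two agents joined with weight $w/2$, so that $\lambda_2=w$. Linearize their difference along a synchronous solution starting at $x$. This gives $\dot v=(Df-wg\,D\alpha)v$, and $|v(t)|\le k|v(0)|$ for $w\ge\lambda^\star$.

Put $t=\tau/w$ and let $w\to\infty$. With all functions evaluated at $x$, the matrix
$$e^{-\tau gD\alpha}=I-\Big(\int_0^\tau e^{-bs}ds\Big)g\,D\alpha$$
has norm at most $k$ for every $\tau\ge0$. Hence $b\ge|g||D\alpha|/(1+k)$, and $b_0>0$.

*Step 2: solutions with equal outputs.* Let $x,x'$ be agent trajectories on $[0,T]$, with continuous inputs $u,u'$, such that $\alpha(x)\equiv\alpha(x')$. We claim that

$$|x(T)-x'(T)|\le ke^{-\mu T}|x(0)-x'(0)|.\tag{6}$$

Fix $\lambda>\max\{\lambda_0,\lambda^\star\}$, and put $r=\alpha(x)+u/\lambda$ and $r'=\alpha(x')+u'/\lambda$. For each $m\ge1$, Lemma 1 gives a cascade with two probes $\chi,\chi'$ whose reference signals are within $1/m$ of $r,r'$. Start the probes at $x(0),x'(0)$, join them with weight $w$, and pass to the network of Lemma 2.

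Let $\tilde r,\tilde r'$ be the signals that the probes receive in this network. Put
$$\tilde u=\lambda(\tilde r-\alpha(\chi)),\qquad \tilde u'=\lambda(\tilde r'-\alpha(\chi')),\qquad \omega=w\big(\alpha(\chi')-\alpha(\chi)\big).$$
Then

$$\dot\chi=f(\chi)+g(\chi)(\tilde u+\omega),\qquad \dot\chi'=f(\chi')+g(\chi')(\tilde u'-\omega),\tag{7}$$

and
$$\dot\omega=w\big[\Delta-(b(\chi)+b(\chi'))\omega\big],\qquad \Delta=F(\chi')+b(\chi')\tilde u'-F(\chi)-b(\chi)\tilde u .$$
Since $\omega(0)=0$, it follows that

$$|\omega(t)|\le\frac1{2b_0}\sup_{[0,t]}|\Delta|.\tag{8}$$

The function $\Delta$ has linear growth. By (8) and Gronwall's lemma, for fixed $m$ the state of each node is bounded on $[0,T]$ uniformly in $M$ and $w$. The extra inputs in Lemma 2 are therefore $O(1/M)$, uniformly in $w$. Choose $M$ so that, for every $w$, we have $\lambda_2\ge\lambda^\star$ and $\tilde r,\tilde r'$ are within $2/m$ of $r,r'$.

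Let $\mathcal E_m$ be the initial energy of all edges other than the one between the probes. It does not depend on $w$. Choose $w=m(1+\mathcal E_m)$. Property E, divided by $w$, gives

$$|\chi(T)-\chi'(T)|^2\le k^2e^{-2\mu T}\big(|x(0)-x'(0)|^2+1/m\big).\tag{9}$$

Now let $m\to\infty$. The signals $\tilde r,\tilde r'$ are bounded uniformly in $m$. By (7), (8) and Gronwall's lemma, so are $\chi,\chi',\dot\chi,\dot\chi'$ and $\omega$. Along a subsequence, $\chi,\chi'$ converge uniformly and $\omega$ converges weakly-$*$ in $L^\infty$.

The limit solves (7) with $\tilde r=r$ and $\tilde r'=r'$. It also satisfies $\alpha(\chi)\equiv\alpha(\chi')$, because $\omega/w\to0$. Differentiating this identity gives $\omega=\Delta/(b(\chi)+b(\chi'))$ almost everywhere. With this substitution, (7) is a differential equation that is locally Lipschitz in the state. The pair $(x,x')$ solves it, with $\Delta=0$. By uniqueness the limit is $(x,x')$, and (9) yields (6).

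*Step 3: the normal form.* For any smooth $y(\cdot)$, the equation $\dot x=f+\hat g\,(\dot y-F)$ has linear growth. Its solutions with $\alpha(x(0))=y(0)$ are the curves $\Phi(z(t),y(t))$ with $\dot z=q(z,y(t))$. Inequality (6) applies to any two of them.

Let $y$ go affinely from $y_0$ to $y_1$ in time $T$, and let $T\to0$. Then $z(T)\to z(0)$, and we obtain

$$|\Phi(z,y_1)-\Phi(z',y_1)|\le k\,|\Phi(z,y_0)-\Phi(z',y_0)|\tag{10}$$

for all $z,z',y_0,y_1$. Taking $y_0=0$ or $y_1=0$ shows that each map $\Phi(\cdot,y)$ is $k$-bi-Lipschitz. Since $\hat g$ is bounded and $\alpha$ is Lipschitz, $\Phi$ is bi-Lipschitz.

Inequality (6) now gives (5), with $C=k^3$, for smooth $y$. Bounded almost-everywhere approximation extends it to piecewise continuous $y$.

**Proof that (c) implies (a).** By (5), the transition maps $\Theta(t,\tau)$ of the linearization of $\dot z=q(z,y(t))$ have norm at most $Ce^{-\mu(t-\tau)}$. A variation $\eta$ of $y$ produces the variation

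$$\zeta(t)=\Theta(t,0)\zeta(0)+\int_0^t\Theta(t,\tau)\,\partial_yq\,\eta(\tau)\,d\tau\tag{11}$$

of $z$. Given two agent trajectories $x,x'$ with arbitrary inputs, interpolate their outputs linearly. Interpolate their initial $z$-components by the image under $\pi$ of the segment $[x(0),x'(0)]$. Integrating (11) over the interpolation parameter gives

$$|x(t)-x'(t)|\le C\Big(e^{-\mu t}|x(0)-x'(0)|+|y(t)-y'(t)|+\int_0^te^{-\mu(t-\tau)}|y-y'|\,d\tau\Big).\tag{12}$$

For a solution of (1), let $X=\sqrt{\mathcal E}$ and $Y=(\mathbf y^\top L\mathbf y)^{1/2}$, where $\mathbf y=(y_i)$. Then
$$\tfrac12\tfrac{d}{dt}Y^2=\sum_{i<j}a_{ij}(y_i-y_j)(F(x_i)-F(x_j))-\sum_ib(x_i)(L\mathbf y)_i^2\le\ell XY-b_0\lambda_2Y^2 .$$
With $\Lambda=b_0\lambda_2$, this yields

$$Y(t)\le Ce^{-\Lambda t}X(0)+C\int_0^te^{-\Lambda(t-\tau)}X(\tau)\,d\tau.\tag{13}$$

Let $\bar X,\bar Y$ be the suprema of $e^{\mu\tau/2}X(\tau)$ and $e^{\mu\tau/2}Y(\tau)$ over $[0,t]$. Apply (12) to each edge and use Minkowski's inequality. Together with (13), for $\Lambda>\mu/2$ we get

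$$\bar X\le CX(0)+C\bar Y,\qquad \bar Y\le CX(0)+\frac{C}{\Lambda-\mu/2}\bar X .\tag{14}$$

The constants do not depend on the graph or on $t$. Once $\lambda_2$ exceeds a fixed threshold, $\bar X\le CX(0)$. This is Property E.

**Proof that (c) implies (b).** For $\zeta\in T_zZ$, let
$$W(z,\zeta)=\sup e^{\mu t}|\Theta(t,0)\zeta|,$$
where $z(0)=z$ and the supremum runs over all $t\ge0$ and all piecewise continuous $y$. This function is lower semicontinuous, is a norm in $\zeta$, and satisfies $|\zeta|\le W\le C|\zeta|$. By concatenation of signals, $\Theta(t,\tau)$ contracts $W$ by the factor $e^{-\mu(t-\tau)}$. Define
$$V(x,v)=W(\pi(x),D\pi\,v)^2+(D\alpha\,v)^2 .$$
The bounds on $V$ hold because $\Phi$ is bi-Lipschitz. Conditions (K) and (I) for $\hat g$ follow from $\pi\circ\phi_s=\pi$ and $\alpha\circ\phi_s=\alpha+s$.

To check (R), write $\zeta=D\pi\,v$ and $\eta=D\alpha\,v$ along the linearized flow of $f$. By (11), $W(z(t),\zeta(t))\le R(t)$, where $\dot R=-\mu R+C|\eta|$ and $R(0)=W(z(0),\zeta(0))$. Also $|\dot\eta|=|DF\,v|\le C(R+|\eta|)$. By Young's inequality, $U=R^2+\eta^2$ satisfies $\dot U\le-\mu U+\rho\eta^2$ for some $\rho$. Since $V\le U$, with equality at $t=0$, condition (R) holds with rate $\mu/2$.

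**Proof that (b) implies (c).** By (K), the maps $\phi_s$ are uniformly Lipschitz. This gives (10) for some $k$, so $\Phi$ is bi-Lipschitz. By (I) and (K), we have $V=W(z,\zeta)^2+\eta^2$, where $W^2$ now denotes the restriction of $V$ to $TZ$.

Fix a constant $y$. Define $S_\varepsilon:TZ\to TZ$ by lifting $(z,\zeta)$ to the point $(z,y)$ with variation $(\zeta,0)$, following the linearized flow of $f$ for time $\varepsilon$, and projecting back. During this motion $\eta=O(\varepsilon)$. Hence (R) gives, locally uniformly,
$$e^{2\mu\varepsilon}\,W^2\circ S_\varepsilon\le W^2+O(\varepsilon^3).$$

The map $S_\varepsilon$ is a smooth, consistent one-step scheme for $\dot z=q(z,y)$ and its linearization. Its iterates $S_{t/m}^m$ therefore converge to the time-$t$ flow. Lower semicontinuity gives $W(z(t),\zeta(t))\le e^{-\mu t}W(z(0),\zeta(0))$.

The same bound follows for piecewise constant $y$. Integrating it along the curve $\pi([z(0),z'(0)])$ gives (5), and general $y$ is reached by approximation. $\square$

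We now determine when the factor $1/b$ can be dropped.

**Theorem 2.** *Let Assumption 1 hold.*

1. *If Property S holds, then $b$ is a positive constant. Moreover, there is a smooth $P$ with $\underline pI\preceq P\preceq\overline pI$, for some $\underline p,\overline p>0$, such that $\mathcal L_gP=0$ and $g^\top P=D\alpha$.*
2. *Properties E and S hold together if and only if $(f,g,\alpha)$ admits a certificate. This is also equivalent to statement (c) with $b$ constant.*

**Proof.** Assume Property S. Step 1 in the proof of Theorem 1, applied to the perturbation $(-v,v)$ of two agents, gives $b_0>0$.

Multiply the weights of a connected graph by $\beta$, put $t=\tau/\beta$ and let $\beta\to\infty$. It follows that the flow of the driftless network $\dot x_i=g(x_i)u_i$ is $k$-Lipschitz at all times $\tau\ge0$. Steps 1–3 use this network.

*Step 1: a family of linear systems.* Let $\psi(\theta)$ be an integral curve of $g$, and put $h=\alpha\circ\psi$. Then $h'=b\circ\psi\in[b_0,b_1]$, so $\psi$ is bi-Lipschitz onto its image. The scalar networks $\dot\theta=-Lh(\theta)$, with $h$ acting entrywise, therefore have $k'$-Lipschitz flows for a fixed $k'$.

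The scalar agent $(0,1,h)$ satisfies Assumption 1. Apply Lemmas 1 and 2 to it, with the probes joined by an arbitrary Laplacian $L$, and perturb only the initial states of the probes. Let first $M\to\infty$, and then let the approximation error tend to zero. We find that the flow of
$$\dot\theta=-Lh(\theta)+\lambda\big(r(t)-h(\theta)\big)$$
is $k'$-Lipschitz for every continuous vector signal $r$.

Every $C^1$ curve $\theta(t)$ solves this equation for some $r$. Hence the transition matrices of $\dot\delta=-(L+\lambda I)\operatorname{diag}(h'(\theta_i(t)))\,\delta$ have norm at most $k'$. Replacing $L$ by $\beta L$ and $\theta(t)$ by $\theta(\beta t)$, and letting $\beta\to\infty$, removes the term $\lambda I$. By approximation, the same bound holds for

$$\dot\delta=-LB(t)\delta,\tag{15}$$

for every Laplacian $L$ and every piecewise constant diagonal $B(t)$ with entries in the range of $h'$.

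*Step 2: $b$ is constant on each orbit.* Let $k_*\in[1,k']$ be the supremum of $|\delta(T)|/|\delta(0)|$ over all systems (15), all nonzero solutions and all $T\ge0$. Suppose that $h'$ takes two values $b_-<b_+$, and put $\varepsilon=(b_+-b_-)/(b_++b_-)$.

Given a solution of (15) on $[0,T]$, take two copies of the graph and join corresponding nodes with weight $w$. Use the same $B(t)$ and the same initial data on both copies. The new edges then have no effect up to time $T$.

During a further time $\tau/w$, use $B=b_-I$ on the first copy and $B=b_+I$ on the second. Let $w\to\infty$, so that only the new edges act during this interval, and then let $\tau\to\infty$. Each pair $(\delta_i^-,\delta_i^+)$ keeps its sum and tends to the state where $b_-\delta_i^-=b_+\delta_i^+$, namely
$$\big((1+\varepsilon)\delta_i(T),\,(1-\varepsilon)\delta_i(T)\big).$$
The squared amplification has been multiplied by $1+\varepsilon^2$. Thus $k_*^2\ge(1+\varepsilon^2)k_*^2$, which is impossible. Therefore $b$ depends on $z$ only.

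*Step 3: comparison of orbits.* On a complete graph, place one agent at $\Phi(z,y)$ and $m$ agents at $\Phi(\bar z,\bar y)$. The $z_i$ and the sum $\sum_iy_i/b(z_i)$ are conserved. All outputs converge to
$$y_\infty=\frac{y/b(z)+m\bar y/b(\bar z)}{1/b(z)+m/b(\bar z)} .$$
The map $\Phi(z,y)\mapsto\Phi(z,y_\infty)$ is $k$-Lipschitz. Letting $m\to\infty$ gives (10), so $\Phi$ is bi-Lipschitz. Taking instead $m=1$ and $y=0$ gives
$$|\bar y|\,\Big|\frac{b(z)}{b(z)+b(\bar z)}-\frac{b(z')}{b(z')+b(\bar z)}\Big|\le\ell k|z-z'|$$
for all $\bar y$. Hence $b$ is constant. The matrix $P=D\pi^\top D\pi+D\alpha^\top D\alpha/b$ proves item 1.

*Step 4: item 2.* Let $V$ be a certificate for $(f,g,\alpha)$, and let $\psi_s$ be the flow of $g$. By (I), $b=V(x,g)>0$. By (K), $b$ is constant on orbits, so $\alpha\circ\psi_s=\alpha+sb$. Comparing the linear terms in (I) at $x$ and at $\psi_s(x)$ gives $D(\alpha\circ\psi_s)=D\alpha$. Thus $Db=0$.

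When $b$ is a positive constant, $V$ is a certificate for $(f,g,\alpha)$ exactly when $bV$ is one for $(f,g/b,\alpha)$. By Theorem 1 and item 1, it remains to show that (c) with constant $b$ implies Property S.

In that case $\dot{\mathbf y}=(F(x_i))_i-bL\mathbf y$, with $L\succeq0$. The stacked differences between two network solutions therefore satisfy
$$|\mathbf y(t)-\mathbf y'(t)|\le\ell|\mathbf x(0)-\mathbf x'(0)|+\ell\int_0^t|\mathbf x-\mathbf x'|\,d\tau .$$
Apply (12) to each node. Minkowski's inequality and Gronwall's lemma then give Property S. $\square$

**Remark.** The doubling in Step 2 is a Riesz product construction. It was suggested by the singular transition densities of Fabes and Kenig [14]. The agent $\dot x=u$ with $\alpha(x)=2x+\sin x$ has Property E but not Property S, so the rescaling in Theorem 1 is needed.

**Corollary 1.** *Let Assumption 1 and Property E hold.*

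1. *For every weighted directed graph with a spanning tree, there is $\beta^\star$ such that $u_i=\beta\sum_ja_{ij}(y_j-y_i)$ achieves global exponential synchronization for all $\beta\ge\beta^\star$.*
2. *There is $\varepsilon>0$ such that every smooth $\tilde\alpha$ with $\sup|D\tilde\alpha-D\alpha|\le\varepsilon$ and $D\tilde\alpha\,f$ globally Lipschitz has Property E. It has Property S if and only if $D\tilde\alpha\,g$ is constant.*

**Proof.** Theorem 1 provides (12). For item 1, put $X=\max_{i,j}|x_i-x_j|$ and $Y=\max_{i,j}|y_i-y_j|$. We use a standard consensus estimate (cf. [15]). Over an interval of length $1/\beta$, the transition matrix of $\dot{\mathbf y}=-\beta\operatorname{diag}(b(x_i(t)))L\mathbf y$ is stochastic. It is entrywise at least $e^{-b_1d}e^{b_0A}$, where $A=(a_{ij})$ and $d=\max_i\sum_ja_{ij}$.

The column of this lower bound indexed by the root of the tree is positive. So the transition matrix contracts the oscillation of a vector by a fixed factor. This gives (13) with $\Lambda$ proportional to $\beta$ and with $C$ independent of $\beta$. Then (14) concludes.

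For item 2, let $\tilde Y$ be the edge norm of the outputs $\tilde\alpha(x_i)$. For small $\varepsilon$ we have $D\tilde\alpha\,g\ge b_0/2$, so $\tilde Y$ satisfies (13) with $\Lambda=b_0\lambda_2/2$. Also $Y\le\tilde Y+\varepsilon X$, and the term $\varepsilon X$ is absorbed in the first inequality of (14). This gives Property E. The last claim follows from Theorem 2. $\square$

**Remark.** Conditions (2) imply Property E under Assumption 1. For such agents, item 1 therefore contains the conjecture of [1]. Item 2 bears on learned feedbacks [1,5]: small errors of the stated kind preserve global synchronization, but any variation of $D\tilde\alpha\,g$ destroys the uniform sensitivity bound.

## 5. Illustration

Consider agents in $\mathbb R^3$ of the form

$$\dot z=-z+S(y)\tanh z,\qquad \dot y=u,\qquad \alpha=y,\tag{16}$$

where $z\in\mathbb R^2$, $\tanh$ acts entrywise, and $S$ is a smooth periodic matrix function. Assumption 1 holds, with $F=0$ and $b=1$.

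*Riemannian metrics do not suffice.* Let $S$ take values in the convex hull of the four matrices
$$0.9\begin{pmatrix}1&0\\\pm1&0\end{pmatrix},\qquad 0.9\begin{pmatrix}0&\pm1\\0&1\end{pmatrix},$$
and let it pass through each of them. The $z$-equation contracts the maximum norm at rate $0.1$. By Theorem 2, Properties E and S hold.

Suppose that a positive definite $P$ satisfies the first two conditions in (2), possibly with $g$ multiplied by a smooth nonvanishing function. Define $H$ by
$$\zeta^\top H\zeta=\min_s\,(\zeta,s)^\top P(\zeta,s).$$
The Killing condition makes $H$ independent of $y$. Each point $(0,y)$ is an equilibrium of $f$, with $Df=\operatorname{diag}(S(y)-I,0)$. The minimizing vector $v=(\zeta,s)$ satisfies $Pv=(H\zeta,0)$. Evaluating the Riccati inequality on $v$ gives
$$\zeta^\top H(0)(S(y)-I)\zeta<0\qquad\text{for all }y\text{ and all }\zeta\ne0 .$$

The set of four matrices is invariant under conjugation by signed permutations. Averaging over this group, we may replace $H(0)$ by $I$ in the four corresponding inequalities. But for $\zeta=(2,1)$ and the first matrix with the plus sign, $\zeta^\top S\zeta=5.4>5=|\zeta|^2$. So (2) has no solution for this agent, whatever feedback is chosen.

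*Uniformity in the graph matters.* Now let
$$S(y)=4\begin{pmatrix}0&s_+(y)\\s_-(y)&0\end{pmatrix},$$
where $s_\pm$ are smooth, periodic, $[0,1]$-valued, have disjoint supports, and each attain the value $1$. On every connected graph, the $y_i$ converge exponentially to a common constant. At that constant $S$ is nilpotent, so the $z_i$ tend to zero. Every connected network thus synchronizes.

However, fast switching of $y$ between a point where $s_+=1$ and one where $s_-=1$ gives, at $z=0$, an averaged linearization with eigenvalue $+1$. Hence (5) fails. By Theorem 1, no choice of $\lambda^\star,k,\mu$ serves all graphs.

## 6. Conclusion

For single-input agents satisfying Assumption 1, the Riccati, Killing and integrability conditions characterize graph-independent decay of the edge energy, once they are stated for Finsler metrics and a rescaled input. Without the rescaling, they characterize that decay together with graph-independent sensitivity. The Killing condition is forced because a large network can subject one of its members to an essentially arbitrary input.

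The converse does not cover estimates whose constants depend on the graph, and the second example shows that it fails if one only asks that each network synchronize. Agents with several inputs remain open, since the sign argument in Lemma 1 is scalar.
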